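# Local Policies for Discounted TSP: The Optimal Ratio at Every Reward Density

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a local policy can solve the Reward Discounted Traveling Salesman Problem (RD-TSP). Such a policy learns the distances from a state to the $n$ rewards only by visiting that state. Zahavy, Hasidim, Kaplan and Mansour gave a local policy with approximation ratio $\Omega(n^{-1/2}/\log^2 n)$ when the optimal value is $\Omega(n)$. We improve this ratio to a constant. More generally, we give one policy that achieves ratio $\alpha\cdot 2^{-O(\sqrt{\log(2/\alpha)})}$ whenever the optimal value is at least $\alpha n$. The policy does not know $\alpha$, and the bound does not depend on $n$. An impossibility result shows that this dependence on $\alpha$ is optimal, up to the constant in the exponent.

## 1. Introduction

An agent that has learned many simple skills still has to decide in which order to use them. In hierarchical reinforcement learning the skills are options (Sutton et al., 1999), and the decision is often left to a fixed rule that inspects their values at the current state. It is natural to ask how much return such a rule must give up.

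Zahavy et al. (2018; 2020) made this question precise for collectible rewards in deterministic environments. There, ordering the options amounts to solving an RD-TSP, and a rule that observes only option values is called a *local policy*. They showed that the best deterministic ratio is $\Theta(1/n)$, attained by Nearest Neighbor (NN), and that no stochastic local policy beats $O(n^{-1/2})$ on all instances. Their main theorem concerns a mixture of NN and a randomized depth first search:

$$
\frac{\text{NN-RDFS}}{\mathrm{OPT}}\ge
\begin{cases}
\Omega\big(n^{-1/2}/\log^2 n\big) & \text{if } \mathrm{OPT}=\Omega(n),\\
\Omega\big(n^{-2/3}/\log^2 n\big) & \text{otherwise.}
\end{cases}
$$

We know of no better published guarantee. Both bounds vanish as $n$ grows, even when the optimal tour collects almost every reward almost undiscounted. We show that the loss can instead be bounded in terms of the *fraction* $\mathrm{OPT}/n$ alone.

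**Our results:** We give a local policy, Random Zoom and Harvest (RZH), such that

$$
\mathrm{OPT}\ge\alpha n\quad\Longrightarrow\quad \frac{\mathrm{RZH}}{\mathrm{OPT}}\ge \alpha\cdot 2^{-O(\sqrt{\log(2/\alpha)})}
$$

(Theorem 3). In particular, the ratio is constant when $\mathrm{OPT}=\Omega(n)$. We also show that the best possible ratio is $\alpha\cdot2^{-\Theta(\sqrt{\log(1/\alpha)})}$, up to constant factors, throughout the range $n^{-1/2+\varepsilon}\le\alpha\le 1/2$ for any fixed $\varepsilon>0$ (Theorem 2). The second case of the NN-RDFS theorem improves as a by-product.

The main tool is a procedure that explores an unknown metric while ignoring outliers (Theorem 1). It travels $O(u)$ per point in expectation, and on every path of length $\ell$ from its starting point it misses at most $\ell/u$ points in expectation. It calls the recent exploration algorithm of Baligács, Coester and Zbysiński (2026) as a black box. That algorithm does not suffice by itself: it competes with a tour of *all* the points, which can be arbitrarily longer than the useful part of the optimal tour.

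## 2. Problem formulation

We use the RD-TSP formulation of Zahavy et al. (2018). Logarithms are in base 2.

**Definition 1 (RD-TSP).** An instance consists of a start $s_0$, a set of $n$ unit rewards, a metric $d$ on these points, and a discount $\gamma\in(0,1)$. An agent leaves $s_0$ at unit speed. A reward first visited at time $t$ is worth $\gamma^t$. The largest achievable total is $\mathrm{OPT}$.

**Definition 2 (Density).** Let $d_0$ be the distance from $s_0$ to the nearest reward. The density of the instance is $\mathrm{OPT}/(n\gamma^{d_0})$.

The density lies in $[1/n,1]$, and it is at least $\alpha$ whenever $\mathrm{OPT}\ge\alpha n$.

We write $B(x,r)$ for the set of rewards at distance at most $r$ from $x$, and $\mathrm{len}(P)$ for the length of a path $P$. For a set $X$, $\mathrm{mst}(X)$ and $\mathrm{tour}(X)$ are the lengths of its minimum spanning tree and its shortest closed tour. Recall that $\mathrm{tour}(X')\le 2\,\mathrm{mst}(X)$ for $X'\subseteq X$.

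## 3. Local heuristics

The option for reward $y$ has value $V_y(x)=\gamma^{d(x,y)}$ at state $x$. Observing the option values is therefore the same as observing the distances from $x$.

**Definition 3 (Local policy).** A local policy knows $n$ and $\gamma$. At its current state $x$ it observes $d(x,y)$ for every reward $y$. From this observation and its history it chooses, possibly at random, the next reward to move to.

We take the history to include the values observed at earlier steps, and we allow moves to rewards that were already collected. Our policy uses both conventions, and our impossibility result holds under them. We place no limit on computation. The name of a policy also denotes its expected value.

### 3.1 Harvest performance

Our first result is the subroutine that does the collecting.

**Theorem 1 (Harvest Performance).** *There is a stochastic local procedure $\mathrm{Harvest}(o,A,u)$, whose inputs are the current location $o$, a set $A\not\ni o$ of rewards and a price $u>0$, with the following properties.*

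1. *It returns to $o$ after traveling an expected distance of $O(u|A|)$.*
2. *For every fixed path $P$ that starts at $o$, the expected number of points of $A\cap P$ that it does not visit is at most $\mathrm{len}(P)/u$.*

The proof is in Appendix A. The procedure works in passes. In a pass, an exploration algorithm proposes the moves, and each new visit goes to a random member of a group that is large enough to pay for it. Either many points are visited, or the observed distances justify discarding a constant fraction of $A$.

### 3.2 Impossibility Results

**Theorem 2 (Impossibility at Every Density).** *There are constants $c,C>0$ such that for every $n$, every $\alpha\in(0,1/2]$ and every stochastic local policy S-Local, some instance with $n$ rewards has $\mathrm{OPT}\ge\alpha n$ and*

$$
\frac{\text{S-Local}}{\mathrm{OPT}}\le C\Big(\frac1{\alpha n}+\alpha\cdot2^{-c\sqrt{\log(1/\alpha)}}\Big).
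$$

The proof is in Appendix B. Zahavy et al. hide one cluster among isolated rewards. We hide about $2^h$ clusters behind $h=\Theta(\sqrt{\log(1/\alpha)})$ layers of decoys, so that finding one cluster hardly helps in finding another. For $\alpha\ge n^{-1/2+\varepsilon}$ the first term is at most $\alpha^{1+4\varepsilon}$, so the second term determines the bound.

### 3.3 Random Zoom and Harvest (RZH)

When $\alpha$ is small, harvesting all the rewards takes too long. RZH (Algorithm 1) therefore harvests a random family of balls, which we call *pieces*. Like RDFS, it begins with a jump to a random reward. It then grows a random set $S$ of visited points, from which the pieces can be reached cheaply. Throughout, $r(y)$ is the distance from $y$ to the current $S$, and $B_U(x,r)=B(x,r)\cap U$.

> **Algorithm 1: RZH**
>
> 1. **Guess.** Draw an integer $i\ge0$ with probability $\frac1{(i+1)(i+2)}$. Set $h=14+\lceil\sqrt i\,\rceil$, $\lambda=2^h$ and $k=\lceil n2^{-i}\lambda^{-6}\rceil$. From now on, measure distances between distinct rewards in the metric $d'=1+k\lambda^6d$.
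> 2. **Jump.** Visit a uniformly random reward $v$. Draw $a$ uniformly from $\{0,\dots,h^2\}$. Set $m=\min(n,2^ak)$ and $b=k/m$. Let $U$ be the $m$ rewards nearest to $v$, and let $S=\{v\}$.
> 3. **Zoom.** Maintain a tree on $S$. For $j=n+h,\dots,2,1$, perform *round $j$*. Sample each $y\in U\setminus S$ independently with probability $b2^{-j}/r(y)$. Attach each sampled point to its nearest point of $S$, walk around the enlarged tree, and add the sampled points to $S$.
> 4. **Choose pieces.** The set $S$ is now fixed.
>    - **(a)** A pair $(x,r)$ with $x\in S$ and $r\in2^{\mathbb Z}$ is a *candidate* if $|B_U(x,4r)|\le\lambda|B_U(x,r)|$ and $|B_U(x,4r)|<k$. While possible, select a candidate of largest radius whose ball $B_U(x,r)$ is disjoint from those already selected. For each selected pair, independently with probability $b$, keep the piece $B_U(x,4r)$ with center $x$.
>    - **(b)** Walk around the tree once more, and perform an independent *trial* for each $y\in U\setminus S$ and each $e\in\{0,\dots,36h\}$. With probability $b/r(y)$ the trial makes a round trip from $S$ to $y$. If it does, and $A=B_U(y,2^{-e}r(y))$ has fewer than $k$ points, it keeps the piece $A$ with center $y$ with probability $\min(1,r(y)/|A|)$.
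> 5. **Harvest.** Repeat the walk of 4(b). At the center $x$ of each kept piece $A$, run $\mathrm{Harvest}(x,A\setminus\{x\},384)$. Finish with NN.

Every distance used is a distance from a point already visited, so RZH is local. The probabilities are valid because $b\le1$ and $d'\ge1$.

**Theorem 3 (RZH Performance).** *There is an absolute constant $C$ such that every RD-TSP instance of density at least $\alpha$ satisfies*

$$
\frac{\mathrm{RZH}}{\mathrm{OPT}}\ge\alpha\cdot2^{-C\sqrt{\log(2/\alpha)}}.
$$

*In particular, $\mathrm{RZH}=\Omega(\mathrm{OPT})$ if $\mathrm{OPT}=\Omega(n)$.*

The proof has five steps. The first replaces OPT by a short path. The next three show that a typical reward of this path has a fair chance of lying well inside a kept piece. The last applies Theorem 1.

*Proof.* The bound increases with $\alpha$, so we may assume that $\alpha$ equals the density.

**Step 1 (a short path).** Choose the unit of length so that $\gamma=1/2$; Algorithm 1 is to be read in this unit. Let $k_\tau$ be the number of rewards that an optimal tour collects during $[d_0+\tau,d_0+\tau+1)$, for $\tau=0,1,\dots$. Then $\alpha n\le\sum_\tau k_\tau2^{-\tau}$. Since $\sum_\tau2^{-\tau/2}<4$, some $\tau$ has $k_\tau\ge\alpha n2^{\tau/2}/4$.

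Condition on RZH drawing the least $i$ with $n2^{-i}\le k_\tau$. Then

$$
2^i\le 8/\alpha,\qquad k\ge k_\tau/(2\lambda^6),\qquad n\le2^{i+6h}k\le\lambda^hk .
$$

Cut the $\tau$-th time interval into $\lambda^6$ equal parts. One part contains at least $k$ rewards. This gives a path $P$ through $k$ rewards whose $d'$-length is at most $2k$. We will prove the following for an absolute constant $C_1$.

> $(\ast)$ In expectation, at least $k^2/(n\lambda^{40})$ rewards of $P$ are collected by the time RZH has traveled a $d'$-distance of $C_1\lambda^6k$ from $v$.

This is a $d$-distance of at most $C_1$. If a reward of $P$ is collected so soon, then $d(s_0,v)\le d_0+\tau+1+C_1$, and the reward is collected by time $d_0+\tau+1+2C_1$. Hence $(\ast)$ gives

$$
\mathrm{RZH}\ge\frac{2^{-d_0-\tau-1-2C_1}}{(i+1)(i+2)}\cdot\frac{k_\tau^2}{4n\lambda^{52}}
=\Omega\Big(\frac{\alpha\cdot\mathrm{OPT}}{(i+2)^2\lambda^{52}}\Big).
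$$

Since $i\le\log(8/\alpha)$ and $\lambda=2^{14+\lceil\sqrt i\rceil}$, the theorem follows.

If $k=1$, the first jump alone proves $(\ast)$. Assume $k\ge2$. All distances below are in $d'$.

**Step 2 (good rewards and their scales).** Place the rewards of $P$ in $[0,2k]$ according to their distance along $P$. The *window* $W(t,r)\subseteq B(t,r)$ is the set of rewards of $P$ within distance $r$ of $t$ along $P$. Call $t\in P$ *good* if $|W(t,r)|\ge r/8$ for all $r\in(0,2k]$.

We use a standard fact: a minimal cover of a finite set by intervals splits into two families of pairwise disjoint intervals. Cover the rewards that are not good by violating windows, viewed as subintervals of $[0,2k]$, and pass to a minimal cover. Each interval is at least as long as its radius, so the radii sum to at most $4k$. These windows hold at most $k/2$ rewards. Thus at least $k/2$ rewards are good.

A kept piece $A$ with center $x$ *catches* $t$ if, for some $r\in(0,2k]$, we have $B(t,r)\subseteq A$ and $d'(t,x)\le3r$. Let $Y$ be the total size of the kept pieces plus the total length of the round trips in 4(b). The run is *cheap* if the zoom stage travels at most $32k$ and $Y\le\lambda^6k$. We will show that every good $t$ satisfies

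$$
\Pr[\text{the run is cheap and }t\text{ is caught}]\ge \frac{k}{n\lambda^{39}}.\tag{1}
$$

Fix a good $t$ and let $N(r)=|B(t,r)|$. Let $r^*\in[1,2k]$ be the least radius with $N(r^*)\ge k$. Call a radius $r$ *slow* if $N(64r)\le\lambda N(r)$. We choose two slow radii.

- Since $n\le\lambda^hk$, one of $r^*,64r^*,\dots,64^{h-1}r^*$ is slow. Call it $R$. Then $R\le\lambda^6k/32$.
- Let $\rho$ be the largest slow radius among $r^*/64^2,r^*/64^3,\dots$. It exists because $N(r)=1$ for $r<1$. Note that $N(64\rho)<k$.

Put $\rho_j=64^j\rho$, and define $J$ and $j^*$ by $\rho_J=r^*/64$ and $\rho_{j^*}=R$. None of $\rho_1,\dots,\rho_{J-1}$ is slow, so $N(\rho_j)\ge\lambda^{j-1}N(\rho)$ for $j\le J$. In particular $J\le n$. Since $j^*\le J+h$ and $t$ is good,

$$
N(\rho_j)\ge\lambda^{j-h-1}\rho/8\qquad(0\le j\le j^*).\tag{2}
$$

Consider the least $a$ for which $m\ge N(3R)$. For this $a$ we have $m\le2\lambda N(R)$. The probability that RZH draws this $a$ and jumps to some $v\in B(t,R)$ is therefore at least

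$$
\frac{m}{2\lambda n(h^2+1)}.\tag{3}
$$

Condition on this event. Since $|B(v,2R)|\le N(3R)\le m$, we get $U\supseteq B(v,2R)\supseteq B(t,R)$. Also $b\ge\lambda^{-h}$.

**Step 3 (zooming in).** Initially $r(t)\le\rho_{j^*}$. Let $6h\le j<j^*$, and suppose that $\rho_j<r(t)\le\rho_{j+1}$ at the start of round $j$. Every $y\in B(t,\rho_j)$ then lies in $U\setminus S$ and has $r(y)\le65\rho_j$. By (2), the expected number of these points that are sampled is at least

$$
\frac{b2^{-j}N(\rho_j)}{65\rho_j}\ge\frac{\lambda^{j-2h-1}}{520\cdot128^j}\ge2^j,
$$

where the last inequality uses $h\ge14$ and $j\ge6h$. So the round achieves $r(t)\le\rho_j$, except with probability $\exp(-2^j)$. These failure probabilities sum to less than $1/8$.

Round $j$ adds expected length at most $mb2^{-j}=k2^{-j}$ to the tree. The rounds run in decreasing order of $j$, so the walk in round $j$ has expected length at most $4k2^{-j}$. The whole stage has expected length at most $4k$.

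By Markov's inequality, with probability at least $3/4$ the stage travels at most $32k$ and ends with $r(t)\le\rho_{6h}=\lambda^{36}\rho$. Fix such an outcome.

**Step 4 (catching $t$).** There are two cases.

*Case $r(t)\le3\rho$.* Take $x\in S$ within $3\rho$ of $t$, and a power of two $r\in[4\rho,8\rho)$. Then $B(t,\rho)\subseteq B_U(x,r)$ and $B(x,4r)\subseteq B(t,64\rho)$. Since $\rho$ is slow, $(x,r)$ is a candidate. Its ball meets the ball of a selected pair $(x',r')$ with $r'\ge r$.

It follows that $d'(t,x')\le3r'$, so $B_U(t,r')\subseteq B_U(x',4r')$. The latter set has fewer than $k$ points, whereas $B(t,r^*)\subseteq U$ has at least $k$. Hence $r'<r^*\le 2k$ and $B_U(t,r')=B(t,r')$. This piece is kept with probability $b$, and it then catches $t$.

*Case $3\rho<r(t)\le\lambda^{36}\rho$.* Each $y\in B(t,\rho)$ has $2\rho<r(y)\le2\lambda^{36}\rho$. So one of its trials has radius $2^{-e}r(y)\in[2\rho,4\rho)$. The set $A$ of this trial satisfies $B(t,\rho)\subseteq A\subseteq B(t,5\rho)$. Thus $|A|<k$ and $|A|\le\lambda N(\rho)$, and $A$ catches $t$ if it is kept. Since $\rho\le8N(\rho)$, it is kept with probability

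$$
\frac b{\max(r(y),|A|)}\ge\frac b{16\lambda^{36}N(\rho)}.
$$

There are $N(\rho)$ such trials, and they are independent. At least one keeps its piece with probability at least $b/(32\lambda^{36})$.

It remains to control $Y$. It is a sum of independent terms, one for each selected pair and one for each trial. The selected balls are disjoint, so the pairs contribute at most $b\lambda m=\lambda k$ in expectation. Each trial contributes at most $3b$. Hence $\mathbb EY\le\lambda k+3(36h+1)k\le2\lambda k$.

In either case above, order the pieces identified there and condition on which is the first to be kept. Its term is at most $k+2(R+\rho)\le k+\lambda^6k/8$. No other term increases in expectation, because a term is largest when its piece is kept. The conditional expectation of $Y$ is thus at most $\lambda^6k/2$, and $Y\le\lambda^6k$ with conditional probability at least $1/2$.

Together with (3) and Step 3, this shows that the probability in (1) is at least

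$$
\frac m{2\lambda n(h^2+1)}\cdot\frac34\cdot\frac b{32\lambda^{36}}\cdot\frac12\ge\frac k{n\lambda^{39}}.
$$

**Step 5 (harvesting).** Fix any cheap outcome of stages 1–4, and let $G$ be the set of good rewards that are caught. For each $t\in G$, take a piece that catches it and the window $W(t,r)$ of the corresponding radius. By the interval fact, some pairwise disjoint subfamily of these windows holds at least $|G|/2$ rewards.

Each such window $W=W(t,r)$ lies in its piece. It is covered by a path from the center of the piece of length at most $4r+2r\le48|W|$. By Theorem 1 with $u=384$, at most $|W|/8$ of its rewards are missed in expectation. So with probability at least $3/4$, at least $|G|/4$ rewards of $P$ are collected before the final NN phase.

The calls to Harvest travel $O(Y)$ in expectation, and the rest of stages 3–5 before NN travels at most $96k+2Y$. For a suitable $C_1$, the total is at most $C_1\lambda^6k$ with probability at least $3/4$.

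Both events hold with probability at least $1/2$. By (1), the expectation in $(\ast)$ is at least $\frac18\cdot\frac k2\cdot\frac k{n\lambda^{39}}\ge \frac{k^2}{n\lambda^{40}}$. ∎

**Corollary 3.1 (Rewards of different sizes).** *Theorem 3 holds for rewards with known positive integer values, with $n$ replaced by their sum in the definition of density.*

*Proof.* Treat a reward of value $w$ as $w$ unit rewards at the same place. The proof above allows zero distances in $d$, because $d'$ is still a metric. ∎

The two theorems also cover the case where nothing is assumed about OPT. On an instance of density $\alpha$, the first reward of NN gives ratio $1/(\alpha n)$. A fair mixture of NN and RZH therefore has ratio $n^{-1/2}2^{-O(\sqrt{\log n})}$. Theorem 2 with $\alpha=n^{-1/2}2^{(c/4)\sqrt{\log n}}$ gives an impossibility result of the same form.

## 4. Related work

**Local policies.** The closest work is that of Zahavy et al. (2018; 2020). From it we take the model, the random first jump, the division of the optimal tour into segments over which the discount halves, and the idea of hiding a cluster from the policy. When the whole metric is known, constant-factor approximations are due to Blum et al. (2007) and Farbstein and Levin (2018).

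**Online graph exploration** was introduced by Kalyanasundaram and Pruhs (1994). The $O(\log n)$ ratio of NN (Rosenkrantz et al., 1977) was improved by Baligács (2026) and Klimm (2026), and then to a constant by Baligács et al. (2026). In that problem every vertex must be visited. Theorem 1 derives from the last result a guarantee that tolerates any fraction of outliers.

**Other techniques.** The selection step in Appendix A is a prize-collecting tree problem in the spirit of Goemans and Williamson (1995). Choosing a slow radius is the region-growing argument (Awerbuch, 1985), and our greedy selections of balls are Vitali covering arguments. Performing an expensive exploration with correspondingly small probability is familiar from sublinear algorithms, such as that of Czumaj and Sohler (2009).

## 5. Conclusions

Local policies lose only a constant factor when the optimal value is linear in $n$. At density $\alpha$ the best ratio that holds for all $n$ is $\alpha\cdot2^{-\Theta(\sqrt{\log(1/\alpha)})}$. These results concern information rather than computation: our constants are large, and Harvest solves an optimization problem exactly. A practical policy with the same guarantee, and the exact constant in the exponent, are left open.

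## A. Harvest performance

We use the following result.

**Exploration Theorem** (Baligács et al., 2026, Theorem 1). *There are a constant $C_0\ge1$ and a deterministic algorithm with the following property. The algorithm starts at a vertex of an unknown connected undirected graph with nonnegative edge lengths. On first visiting a vertex, it learns the identifiers of its neighbors and the lengths of the incident edges. It visits all vertices and returns to the start, traveling at most $C_0$ times the length of a shortest closed walk through all vertices.*

We call this algorithm the *explorer*. Theorem 1 follows from a lemma about a single pass.

**Lemma 1.** *Given $o$, $A$ and $u$, a local procedure can return to $o$ after expected travel $O(u|A|)$ and output a set $S\ni o$ of visited points and a set $D\subseteq A$ of discarded points, such that*

1. *$\mathbb E|D\cap P|\le2\,\mathrm{len}(P)/u$ for every fixed path $P$ from $o$;*
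2. *$\mathbb E|A\cap(S\cup D)|\ge|A|/(200C_0)$.*

*Proof of Theorem 1.* For $p=1,2,\dots$, apply Lemma 1 with price $4p^2u$ and remove $S\cup D$ from $A$, until $A$ is empty. The expected size of $A$ decreases geometrically. So the process ends almost surely, and its expected length is $O\big(\sum_p p^2(1-\frac1{200C_0})^{p-1}u|A|\big)=O(u|A|)$. Every point that is never visited is discarded in some pass. The expected number of such points on $P$ is at most $\sum_p\mathrm{len}(P)/(2p^2u)\le\mathrm{len}(P)/u$. ∎

*Proof of Lemma 1.* Let $M=|A|$ and set

$$
\sigma=\frac1{448C_0},\qquad\delta=\frac\sigma8,\qquad\beta=\frac{4u}\delta,\qquad K=\big(32C_0(1+8/\sigma)+20\big)u .
$$

Steps 1–3 describe the procedure and prove its cost bound and property 1. Steps 4–6 prove property 2.

**Step 1 (groups).** Start with $S=\{o\}$ and let $r(y)=d(y,S)$. Initially all points of $A$ are *alive*. We maintain disjoint *groups* of alive points, each with a *scale*, subject to two invariants.

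- **(I1)** A group of scale $\ell$ has $\lceil\ell/K\rceil$ members and diameter at most $4\ell$. Its members $z$ satisfy $\ell/2\le r(z)\le2\ell$.
- **(I2)** Every alive $y$ is assigned to a group $T\subseteq B(y,19r(y))$ of scale at most $4r(y)$.

A member is always assigned to its own group, so for members (I2) follows from (I1).

To *assign* an alive non-member $y$, let $\ell=r(y)$, let $a\in S$ be nearest to $y$, and put

$$
Z=\{z\text{ alive}: d(a,z)\le2\ell,\ r(z)\ge\ell/2\}.
$$

The policy knows this set. It lies in $B(y,3\ell)$ and contains every alive point of $B(y,\ell/2)$. There are three cases.

- If $Z$ meets a group, assign $y$ to that group. By (I1) its scale is at most $4\ell$, so it lies within $3\ell+16\ell$ of $y$.
- Otherwise, if $|Z|\ge\ell/K$, make $\lceil\ell/K\rceil$ points of $Z$ a new group of scale $\ell$, and assign $y$ to it.
- Otherwise $y$ dies. We say that it *starves at scale $\ell$*.

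We begin by assigning all points, one at a time.

To *serve* an alive point $y$ that is assigned to a group $T$, do the following.

1. Move to a uniformly random $x\in T$ and add it to $S$. The points of $T\cup\{y\}$ die.
2. Remove the group $T$, and dissolve every group that now violates (I1).
3. One at a time, reassign every alive non-member whose group has disappeared or whose value $r(\cdot)$ has decreased.

This restores the invariants. Moreover, every point $z$ that dies during the service satisfies

$$
d(x,z)\le21\,r_{\rm old}(z),\tag{4}
$$

where $r_{\rm old}$ is the value before the service. If $z$ was assigned to $T$, this follows from (I2). If $r(z)$ decreased, then $d(x,z)<r_{\rm old}(z)$. Otherwise the group of $z$, of scale $\ell'\le 4r_{\rm old}(z)$, was dissolved. Then $x$ is within $\ell'/2$ of one of its members, and (I2) again gives (4).

**Step 2 (simulating the explorer).** We run the explorer on a graph $H$ that is built as it goes. The vertices are $o$ and the points that survive the initial assignment. The vertex $o$ is joined to every other vertex $z$ by an edge of length $d(o,z)$. Put $\varphi(o)=o$.

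When the explorer moves to an alive vertex $y$, we serve $y$. Let $x$ be the point visited, and put $\varphi(z)=x$ for every $z$ that dies in this service. Before showing the explorer the edges at $y$, we add

- an edge of length $0$ from $y$ to every other point that died in this service;
- an edge of length $d(x,z)$ from $y$ to every point $z$ that is still alive.

Both endpoints of a new edge were alive before the service, so the explorer has not yet seen the edges of either. Its run is therefore exactly its run on the final graph $H$. At the end no point is alive.

When the explorer is at $z$, the agent is at $\varphi(z)$. The endpoints of a zero edge have the same image. Every other edge joins some $y$ to a vertex $z$ that dies later, and has length $d(\varphi(y),z)$. From the moment it is added, this length is at least $r(z)$. By (4), $d(\varphi(y),\varphi(z))$ is at most $22$ times the length of the edge. So the agent travels at most $22$ times as far as the explorer.

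Each set $\varphi^{-1}(x)$, $x\in S$, contains $x$ and is connected by zero edges. If $x$ entered $S$ before $x'$, then $H$ has an edge of length $d(x,x')$ from $\varphi^{-1}(x)$ to $x'$. Hence $H$ has a closed walk through all vertices of length at most $\mathrm{tour}(S)$. The explorer thus travels at most $C_0\,\mathrm{tour}(S)$.

Suppose there are $g$ services, and the $i$-th uses the group $T_i$ of scale $\ell_i$ and visits $x_i$. Put $L=\sum_i\ell_i$. The explorer enters the $i$-th served vertex $y$ by an edge of length at least $r(y)\ge\ell_i/4$. Therefore

$$
L\le4C_0\,\mathrm{tour}(S).\tag{5}
$$

By (I1), the distance from $x_i$ to $\{o,x_1,\dots,x_{i-1}\}$ is between $\ell_i/2$ and $2\ell_i$. The sets $T_i$ are disjoint, so $\mathrm{tour}(S)\le4L\le4KM$. The agent has therefore traveled $O(uM)$.

**Step 3 (discarding).** From now on, $S$ and $r$ have their final values. Sample each $y\in A\setminus S$ independently with probability $\min(1,\beta/r(y))$. Visit the sampled points by round trips from a tour of $S$. The expected length is at most $4KM+2\beta M=O(uM)$. Let $S^+$ be $S$ together with the sampled points.

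A set $X$ *covers* $y$ if $d(y,X)\le\delta r(y)$. Among the sets with $o\in X\subseteq S^+$, choose one that minimizes

$$
\mathrm{mst}(X)+u\cdot|\{y\in A: X\text{ does not cover }y\}|.
$$

All the distances involved are known. Let $D$ be the set of points of $A$ that $X$ does not cover. Comparison with $\{o\}$ gives $\mathrm{mst}(X)\le uM$.

Let $P$ be a path from $o$, and let $X_P=P\cap S^+$. Since $\mathrm{mst}(X\cup X_P)\le\mathrm{mst}(X)+\mathrm{len}(P)$, the minimality of $X$ implies that $X_P$ covers at most $\mathrm{len}(P)/u$ points of $D$.

We now count the points of $A\cap P$ that $X_P$ does not cover. None of them is in $S$. Split $(A\cap P)\setminus S$, in path order, into blocks. A block starts at a point $y_0$ and continues as long as the points are within $\delta r_0/3$ of $y_0$, where $r_0=r(y_0)$.

Inside a block, $r(y)\in[2r_0/3,4r_0/3]$, so one sampled point covers the whole block. A block of $s$ points thus has, in expectation, at most $s\exp(-s\beta/(2r_0))\le r_0/\beta$ uncovered points. The values $r_0$ of all blocks but the last sum to at most $3\,\mathrm{len}(P)/\delta$, and the last is at most $\mathrm{len}(P)$. The expected number of uncovered points is at most $4\,\mathrm{len}(P)/(\delta\beta)=\mathrm{len}(P)/u$. This proves property 1.

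Below, "covered" always means covered by $X$.

**Step 4 (few covered points starve).** We first record a packing bound. Suppose that points $y_j$ and radii $\rho_j>0$ satisfy $d(y_i,y_j)\ge\rho_i+\rho_j$ for $i\ne j$, $d(y_j,o)\ge\rho_j$, and $d(y_j,X)\le\rho_j/2$. Then

$$
\sum_j\rho_j\le2uM.\tag{6}
$$

Indeed, let $y_j'\in X$ be nearest to $y_j$. Then $d(y_i',y_j')\ge(\rho_i+\rho_j)/2$ and $d(y_j',o)\ge\rho_j/2$. So a shortest tour of $o$ and the points $y'_j$ has length at least $\sum_j\rho_j$, and it has length at most $2\,\mathrm{mst}(X)$.

Scan the covered points that starved, in the order in which they starved. Select a point unless it is within $\ell'/2$ of a previously selected point that starved at scale $\ell'$. When a point $y$ starves at scale $\ell$, fewer than $\ell/K$ points of $B(y,\ell/2)$ are alive. So a selected point accounts for fewer than $\ell/K$ scanned points, itself included.

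Suppose that $y'$ is selected before $y$, with scales $\ell'$ and $\ell$. Then $\ell'<2d(y,y')$ and $\ell\le\ell'+d(y,y')<3d(y,y')$. Also $d(y,o)\ge\ell$ and $d(y,X)\le\delta\ell$. Thus (6) applies with radii $\ell/5$, and at most $10uM/K$ covered points starve.

Every point of $A$ starves, is served, or lies in some $T_i$. Therefore

$$
M\le L/K+2g+|D|+10uM/K.\tag{7}
$$

**Step 5 (thin points).** Call $z\in T_i$ *thin* if $|A\cap B(z,\sigma\ell_i)|<\ell_i/K$, and call $\ell_i$ its scale. Scan the covered thin points in order of decreasing scale. Select a point unless it is within $\sigma\ell'$ of a previously selected point of scale $\ell'$.

A selected point $z$ of scale $\ell$ accounts for fewer than $\ell/K$ scanned points. It has $d(z,o)\ge\ell/2$ and $d(z,X)\le2\delta\ell=\sigma\ell/4$. Thus (6) applies with radii $\sigma\ell/2$. Including the uncovered ones, there are at most $|D|+4uM/(\sigma K)$ thin points.

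Which members of $T_i$ are thin is determined before $x_i$ is drawn. Since $x_i$ is uniform in $T_i$ and $\ell_i\le K|T_i|$,

$$
\mathbb E\sum_{i:\,x_i\text{ thin}}\ell_i\le K\,\mathbb E|D|+4uM/\sigma.\tag{8}
$$

**Step 6 (bounding $L$).** Call an index $i$ *near* if some covered point $y$ lies within $14\sigma\ell_i$ of $x_i$, and *far* otherwise. In the near case $r(y)\le14\sigma\ell_i$, so $d(x_i,X)\le28\sigma\ell_i$.

Let $L_{\rm far}$ be the sum of $\ell_i$ over the far indices. Start with a minimum spanning tree of $X$. Join each near $x_i$ to $X$, and each far $x_i$ to its nearest predecessor in $S$. The result is connected and contains $S$, so

$$
\mathrm{tour}(S)\le2(uM+28\sigma L+2L_{\rm far}).
$$

By (5) and the choice of $\sigma$,

$$
L\le16C_0(uM+2L_{\rm far}).\tag{9}
$$

We split the far indices into three classes. Those with $x_i$ thin are bounded by (8). Those with $T_i\subseteq D$ contribute at most $K|D|$ to $L_{\rm far}$. For each remaining far index, the set $B_i=A\cap B(x_i,\sigma\ell_i)$ lies in $D$ and has at least $\ell_i/K$ points.

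These sets $B_i$ are pairwise disjoint. Suppose that $B_i$ meets $B_j$, where $i<j$. Then

$$
\ell_j/2\le d(x_i,x_j)\le\sigma(\ell_i+\ell_j),
$$

so $\ell_j\le3\sigma\ell_i$. Every member of $T_j$ is then within $\sigma\ell_i+\sigma\ell_j+4\ell_j\le14\sigma\ell_i$ of $x_i$. Since $i$ is far, $T_j\subseteq D$, a contradiction.

The third class therefore also contributes at most $K|D|$, and $\mathbb EL_{\rm far}\le3K\,\mathbb E|D|+4uM/\sigma$. Substituting in (9) and (7) gives

$$
M\le2\,\mathbb Eg+(96C_0+1)\,\mathbb E|D|+\big(16C_0(1+8/\sigma)+10\big)\frac{uM}K .
$$

The last term equals $M/2$. Both $g$ and $|D|$ are at most $|A\cap(S\cup D)|$, so property 2 follows. ∎

## B. Impossibility results

*Proof of Theorem 2.* Put $W=1/(64\alpha)$. We may assume that $\alpha$ is below a small absolute constant and that $n\ge W$. Otherwise the claimed bound exceeds $1$ for large $C$, and an instance with unit distances and $\gamma$ close to $1$ suffices.

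For an integer $h$, let

$$
q=h^32^h,\qquad Q=q^4,\qquad\Gamma=q^7,\qquad p=1/(2q).
$$

Take the largest $h$ with $2(\Gamma Q)^h\le W$. Then $h=\Theta(\sqrt{\log(1/\alpha)})$, and we may assume that $h$ is large. Following Yao (1977), we bound the value of every deterministic policy on a random instance.

**Step 1 (the instance).** Take a rooted tree with the root at level $h$ and the leaves at level $0$. Nodes at level $1$ have one child, and higher nodes have $\Gamma$ children. There are $W_0=\Gamma^{h-1}$ leaves.

Give each leaf weight $1$. Give each other non-root node $Q$ times the total weight of its children. Level $i<h$ then has total weight $Q^iW_0$. Choose the weight of the root so that all the weights $w(a)$ sum to $W$. The root weighs at least $Q$ times as much as its children together, and the non-root nodes weigh at most $W/Q$ in total.

Split the rewards into $N=\min(n,\lfloor2^hW\rfloor)$ fixed *bundles* with sizes between $s=\lfloor n/N\rfloor$ and $2s$. Place each bundle independently at a node $a$, chosen with probability $w(a)/W$. Independently, choose a uniformly random *special* leaf. Its bundles are called special too.

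For nodes $a,b$ whose lowest common ancestor has level $j$, let $\Delta(a,b)=2^{\max(1,j)}$. The distances are as follows.

- Rewards in distinct bundles at nodes $a,b$ are at distance $\Delta(a,b)$. If $a$ and $b$ are distinct siblings, this distance is halved with probability $p$, independently for each pair of bundles.
- Rewards in the same bundle at $a$ are at distance $\Delta(a,a)$, or at distance $1/n$ if the bundle is special.
- The start is at distance $2^h$ from every reward, and $\gamma^{2^h}=1/2$.

This is a metric. First, a bundle at level $j$ is at distance at least $2^{\max(1,j)}$ from every other bundle. Now let $x,y,z$ be distinct bundles. By symmetry we may assume $\Delta(x,y)\ge\Delta(x,z)$. If the distance between $x$ and $y$ is not halved, it is already at least $d(x,z)$. If it is halved, both $d(x,y)$ and $d(y,z)$ are at least $\Delta(x,y)/2$. Triangles that contain the start, or two rewards of one bundle, are immediate.

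The number of special bundles is binomial with mean $\mu=N/W\in[1,2^h]$. It is at least $\lfloor\mu\rfloor$ with probability at least $1/2$. In that event, $\lfloor\mu\rfloor$ special bundles can be collected by time $4\cdot2^h$, so

$$
\mathrm{OPT}\ge\frac{\lfloor\mu\rfloor s}{16}\ge\frac n{64W}=\alpha n.\tag{10}
$$

**Step 2 (what the policy can infer).** Follow a deterministic policy until time $q$. A *probe* is its first visit to a bundle, so there are at most $q$ probes. At each probe we reveal the node of the bundle, whether it is special, and its distances to all other bundles.

Given this information, an unprobed bundle is at node $b$ with probability proportional to $w(b)\Lambda(b)$. Here $\Lambda(b)$ is the probability that a bundle at $b$ has the observed distances to the probed bundles. This holds because the placements and halvings are independent. We will use that, with probability at least $(1-p)^q\ge1/2$, none of these distances is halved. The next probe obeys three bounds.

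**(A)** *It is at a leaf with probability at most $2/Q$.*

A leaf $b$ and its parent $a$ satisfy $\Delta(\cdot,b)=\Delta(\cdot,a)$, and $b$ has no siblings. Hence $\Lambda(b)\le2\Lambda(a)$, while $w(b)=w(a)/Q$.

For the other two bounds, let $f$ be the lowest level probed so far, and suppose that $1\le f<h$.

**(B)** *It is at level $i<f$ with probability at most $2Q^{i-f}$.*

Let $b$ be a node at level $i$, and let $a$ be its ancestor at level $f$. They have the same $\Delta$-distance to every probed bundle, and no probed bundle is at a sibling of $b$. Hence $\Lambda(b)\le2\Lambda(a)$. The descendants of $a$ at level $i$ have total weight $Q^{i-f}w(a)$.

Call a node at level $f$ *occupied* if it holds a probed bundle. There is a *collision* if some node at level $f$ holds two probed bundles.

**(C)** *If there is no collision, the next probe is at level $i<f$ with probability at most $3Q^{i-f-1}$, and it creates a collision with probability at most $1/Q$.*

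If $b$ is below an unoccupied node at level $f$, the argument for (B) applies to the ancestor of $b$ at level $f+1$. Such nodes $b$ at level $i$ contribute at most $2Q^{i-f-1}$.

Now let $b$ be equal to or below an occupied node $a$, which holds a single probed bundle $x$. Let $a'$ be any of the at least $\Gamma-q$ unoccupied siblings of $a$. We claim that $\Lambda(a')\ge\frac p2\Lambda(b)$. With probability $p$, a bundle at $a'$ is at distance $2^f$ from $x$, as a bundle at $b$ always is. If $b=a$, the other observed distances have the same law at $a'$ as at $b$. If $b$ is below $a$, they agree whenever none of them is halved. This proves the claim.

Average over $a'$ and sum over the at most $q$ occupied nodes. The nodes at level $i\le f$ that are equal to or below an occupied node have total probability at most $Q^{i-f}\cdot4q^2/(\Gamma-q)\le Q^{i-f-1}$. This proves (C).

**Step 3 (few special bundles are found).** As long as all probes are at the root, every observed distance is $2^h$. During this period the policy learns nothing about unprobed bundles, and each move takes time $2^h$. So the first non-root probe, if it occurs by time $q$, is among the first $h^3$ probes.

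From that probe on, define $\Phi=Q^{-f}$ if there is no collision and $\Phi=Q^{-f+1/2}$ if there is one. Freeze $\Phi$ at $1$ once a leaf is probed. If there is no non-root probe, set $\Phi=0$. The expected initial value of $\Phi$ is at most

$$
h^3\sum_{i<h}\frac{Q^iW_0}W\,Q^{-i}=\frac{h^4W_0}W .
$$

By (C), a probe made without a collision increases $\Phi$ in expectation by at most $(3h/Q+Q^{-1/2})\Phi$. By (B), a probe made with a collision increases it in expectation by at most $2hQ^{-1/2}\Phi$. Both quantities are at most $\Phi/q$. Since there are at most $q$ probes, a leaf is probed with probability at most $3h^4W_0/W$. By (A), the expected number of leaf probes is at most $1+2q/Q\le2$ times this bound.

The same bounds hold if no leaf is made special. The run on that instance is independent of the choice of special leaf, and it agrees with the real run until that leaf is probed. So the special leaf is probed with probability at most $6h^4/W$. Applying (A) again, the expected number of special bundles probed is at most $12h^4/W$.

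**Step 4 (the value).** We add four contributions to the expected value of the policy.

- Rewards collected before the first non-root probe are worth at most $\sum_{j\ge1}2^{-j}=1$.
- A non-root probe occurs by time $q$ with probability at most $h^3/Q$, and at most $q$ non-special rewards are collected by time $q$. These contribute at most $1$.
- Special rewards collected by time $q$ contribute at most $24sh^4/W$. If $N=n$, this is $O(1)$. Otherwise $s=O(n2^{-h}/W)$, and it is $O(\alpha^2n\,h^42^{-h})$.
- Rewards collected after time $q$ contribute at most $n2^{-h^3}$. This is at most $\alpha^2n2^{-h}$, because $\log(1/\alpha)=O(h^2)$.

The expected value is therefore $O(1+\alpha^2n2^{-h/2})$. By averaging over its coins, the same holds for S-Local. The event in (10) has probability at least $1/2$, so on some instance satisfying (10), S-Local has value at most twice this bound. Dividing by $\mathrm{OPT}\ge\alpha n$ completes the proof. ∎
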